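# Square-root iteration bounds for quadratically stabilizable polytopic KYP programs with a definite cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs are studied in which several Kalman-Yakubovich-Popov (KYP) inequalities, one for each vertex of a polytopic system, share a matrix variable $P$. It is assumed that the vertices can be stabilized with a common quadratic Lyapunov function and that the cost matrix of $P$ is negative definite. A Schwarz-type inequality is then shown to give nondegeneracy and quadratic growth in $P$ with explicit constants. The vertices need not be close, any number of them may be active, and strict complementarity is not required. If $P$ is the only variable and bounds on a primal-dual solution are given, accuracy $\epsilon$ in cost and feasibility is reached in $O(\epsilon^{-1/2})$ steps of cubic cost. General first-order methods guarantee $O(\epsilon^{-1})$. With $n_x$ further scalar variables, the count grows by a factor $n_x^2$ and logarithms. For bounded interior-point iterates near the central path with small duality measure $\nu$, the normal equations have condition number $O(1/\nu)$ apart from $n_x$ eigenvalues. This order is sharp, whereas two preconditioners proposed for the augmented equations can behave as if the condition number were $\nu^{-2}$.

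**Keywords:** Linear Matrix Inequalities; Semidefinite programming; Nondegeneracy; Interior-point methods; Iterative methods

## 1 Introduction and motivation

Performance analysis of a polytopic linear differential inclusion leads to a semidefinite program (SDP) with one KYP inequality per vertex and a common $n\times n$ variable $P$, see Boyd et al. (1994). For one vertex, an interior-point search direction can be found in $O(n^3)$ operations, Vandenberghe et al. (2005). For several vertices, a standard factorization costs $O(n^6)$. Harju Johansson and Hansson (2010) therefore compute the directions iteratively. They reject the normal equations, which deteriorate near the optimum, and solve the augmented equations with two preconditioners. The first presumes that the vertices are nearly equal, and the second that one constraint dominates. No bound on the number of inner iterations is given, and the iterative solver fails on 11% of their examples.

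This work asks how ill-conditioned these constraints can actually become when neither presumption holds. Suppose that the vertices are quadratically stabilizable and that the cost of $P$ is negative definite. The answer is that the problem is then never degenerate in $P$, and that iteration counts fall to the square root of their general bounds. This holds for the computation of one search direction (Theorem 5.1) and for the solution of the whole problem (Theorem 4.1).

For general SDPs, first-order methods need $O(1/\epsilon)$ iterations, Nesterov (2005) and Lan et al. (2011). The order $\epsilon^{-1/2}$ is known for strongly convex costs, Chambolle and Pock (2011), but the cost here is linear. Quadratic growth and local linear convergence have been obtained under strict complementarity, with constants that depend on the spectrum of the solution, see Liao et al. (2024) and Ding et al. (2026). Minimum-error discrimination of real quantum states is a special case of the problem below. The recent guarantee of Ru et al. (2026) for the standard iteration in that field is also $O(1/\epsilon)$.

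High-accuracy methods have a larger dependence on $n$. With $\Theta(n^2)$ variables their best bound is $\tilde O(n^{4.5}+n^{2\omega})$, where $\omega$ is the matrix multiplication exponent, see Huang et al. (2022) and Song and Zhang (2026). Conjugate gradients run to termination cost $O(n^5)$ per direction, Vandenberghe and Boyd (1995). The bounds in this work are polynomial in $1/\epsilon$ and do not replace these at very high accuracy.

The conditioning of the equations for the search directions has been analyzed asymptotically under nondegeneracy and strict complementarity in Alizadeh et al. (1998) and Toh (2004), and for low-rank solutions in Chiu and Zhang (2024). Here nondegeneracy in $P$ is proved rather than assumed. Uniqueness of the optimal $P$ is classical for one controllable vertex, Willems (1971). It is also known for upper bounds of finitely many symmetric matrices, Gaubert and Stott (2017, Theorem 1). I have not found the polytopic statement or its quantitative form in the literature.

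The symmetric $n\times n$ matrices are denoted $\mathbb S^n$, and $\langle X,Y\rangle=\operatorname{Tr}(XY^T)$. The Frobenius norm is $\|\cdot\|_F$, while $\|\cdot\|$ is the spectral or Euclidean norm. The positive and negative parts of $X$ are $X_\pm\succeq0$, so that $X=X_+-X_-$. Arithmetic is exact, and an eigenvalue decomposition is counted as $O(n^3)$ operations.

## 2 Problem Definition

The problem to be solved is

$$\min\ c^Tx+\langle C,P\rangle\quad\text{s.t.}\quad S_i(P,x):=\mathcal F_i(P)+\mathcal G_i(x)+M_{i,0}\succeq0,\quad i=1,\dots,N, \tag{1}$$

where $P\in\mathbb S^n$, $x\in\mathbb R^{n_x}$ and

$$\mathcal F_i(P)=\begin{bmatrix}A_i^TP+PA_i&PB_i\\B_i^TP&0\end{bmatrix},\qquad \mathcal G_i(x)=\sum_{k=1}^{n_x}x_kM_{i,k}.$$

Here $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$ and $M_{i,k}\in\mathbb S^{n+m}$. The cases $m=0$ and $n_x=0$ are allowed. Dropping the index $i$ denotes the direct sum over the vertices, and $\mathcal A(P,x)=\mathcal F(P)+\mathcal G(x)$. The dual problem is

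$$\max\ -\langle M_0,Z\rangle\quad\text{s.t.}\quad \mathcal F^*(Z)=C,\quad \mathcal G^*(Z)=c,\quad Z=\oplus_iZ_i\succeq0. \tag{2}$$

Two assumptions are made throughout.

**Assumption 1.** There are $\alpha>0$, $Q\succeq I$ and matrices $K_i$ such that

$$(A_i+B_iK_i)Q+Q(A_i+B_iK_i)^T\preceq-2\alpha Q,\qquad i=1,\dots,N.$$

**Assumption 2.** $C\preceq-dI$ for some $d>0$.

Define $\Theta_i=\begin{bmatrix}I\\K_i\end{bmatrix}$ and $q=\max_i\|\Theta_iQ\Theta_i^T\|$. Note that $\|Q\|\le q$.

With $K_i=0$, Assumption 1 is quadratic stability of the polytope. A standard example is the guaranteed-cost problem of minimizing $\operatorname{Tr}X$ subject to $A_i^TX+XA_i+R_i\preceq0$. It is obtained with $P=-X$ and $C=-I$, and so is its bounded-real version with $m>0$. State discrimination corresponds to $m=0$, $A_i=-I/2$ and $C=-I$.

For later use, note that $0\preceq X,X'\preceq sI$ implies

$$(X-X')^2\preceq2(X^2+X'^2)\preceq2s(X+X'). \tag{3}$$

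## 3 Nondegeneracy of the constraints

All upper bounds in this work follow from one inequality. It is of the type introduced by Kadison (1952), and identity (5) in its proof is a KYP version of the dissipation function of Lindblad (1976).

**Theorem 3.1:** *For every $P\in\mathbb S^n$ and every $i$,*

$$q\,\mathcal F_i(P)^2+2\alpha\,\mathcal F_i(PQP)\succeq0. \tag{4}$$

*Proof* Omit the index $i$. Let $E=[I\ \ 0]$, $H=[A\ \ B]$ and $\tilde A=A+BK$. Then $\mathcal F(P)=H^TPE+E^TPH$, $E\Theta=I$ and $H\Theta=\tilde A$. Define

$$V=E^TP,\qquad Y=\mathcal F(P)\Theta=H^TP+V\tilde A.$$

Multiplying out gives

$$YQV^T+VQY^T=\mathcal F(PQP)+V(\tilde AQ+Q\tilde A^T)V^T. \tag{5}$$

By Assumption 1, the last term is at most $-2\alpha VQV^T$. Hence

$$0\preceq(Y+2\alpha V)Q(Y+2\alpha V)^T\preceq YQY^T+2\alpha\mathcal F(PQP).$$

Finally, $YQY^T=\mathcal F(P)\Theta Q\Theta^T\mathcal F(P)\preceq q\mathcal F(P)^2$. $\square$

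The matrix $PQP$ is the same at all vertices. This makes it possible to add the inequalities (4) with the dual variables as weights.

**Corollary 3.2:** *If $Z\succeq0$ and $\mathcal F^*(Z)\preceq-d'I$ with $d'>0$, then*

$$\sum_{i=1}^N\operatorname{Tr}\big(Z_i\mathcal F_i(P)^2\big)\ge\frac{2\alpha d'}{q}\|P\|_F^2\qquad\text{for all }P\in\mathbb S^n.$$

*Proof* By (4), $q$ times the left-hand side is at least

$$-2\alpha\langle\mathcal F^*(Z),PQP\rangle\ge2\alpha d'\operatorname{Tr}(PQP)\ge2\alpha d'\|P\|_F^2.\qquad\square$$

In particular, $\mathcal F(P)Z=0$ implies $P=0$. For $n_x=0$ this says that every dual feasible point is nondegenerate in the sense of Alizadeh et al. (1997). The constant cannot be improved. Equality holds for $m=0$, $A_i=-\alpha I$, $Q=I$ and $\mathcal F^*(Z)=-d'I$.

**Corollary 3.3:** *Fix $x$. Let $P^\star$ be optimal and $P$ feasible in (1) for this $x$, and let both slack matrices have norm at most $s>0$. Then*

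$$\langle C,P-P^\star\rangle\ge\frac{\alpha d}{qs}\|P-P^\star\|_F^2.$$

*In particular, $P^\star$ is unique.*

*Proof* Let $S$ and $S^\star$ be the slack matrices. Put $\Delta=P-P^\star$, $\tau=\alpha/(2qs)$ and $\hat P=\frac12(P+P^\star)+\tau\Delta Q\Delta$. Since $\mathcal F(\Delta)=S-S^\star$, it follows from (4) and (3) that

$$S(\hat P,x)\succeq\tfrac12(S+S^\star)-\tfrac1{4s}(S-S^\star)^2\succeq0.$$

Thus $\hat P$ is feasible, and

$$\langle C,P^\star\rangle\le\langle C,\hat P\rangle\le\tfrac12\langle C,P+P^\star\rangle-\tau d\|\Delta\|_F^2.\qquad\square$$

**Remark 1:** Neither assumption can be dropped. Let $n=2$ and $m=n_x=0$.

- Take $A_1=-A_2=\operatorname{diag}(1,-1)$, $A_3=-I/2$, $M_{1,0}=e_1e_1^T$, $M_{2,0}=e_2e_2^T$, $M_{3,0}=I$ and $C=-I$. Every $P$ with zero diagonal and $|P_{12}|\le1$ is optimal.
- Take $N=1$, $A_1=-I/2$, $M_{1,0}=0$ and $C=-e_1e_1^T$. Every $P=-te_2e_2^T$ with $t\ge0$ is optimal.

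## 4 Algorithm

In this section it is also assumed that (1) and (2) have solutions $(P^\star,x^\star)$ and $Z^\star$ with a common optimal value $v^\star$. Positive bounds

$$\|P^\star\|\le\rho,\qquad\|x^\star\|\le r,\qquad\|Z^\star\|_F\le\zeta$$

are supposed to be known. Let $\mathcal B=\{P:\|P\|\le\rho\}$ and $\mathcal X=\{x:\|x\|\le r\}$. Choose $s\ge\alpha\rho$ such that $\|S(P,x)\|\le s$ on $\mathcal B\times\mathcal X$. Choose $\Lambda$ such that $\|\mathcal F(P)\|_F\le\Lambda\|P\|_F$, for example $\Lambda^2=4\sum_i\|[A_i\ \ B_i]\|^2$. Define

$$\Gamma=\frac{qs}{\alpha d}.$$

The algorithm uses the number $\Gamma$, but not the matrices $Q$ and $K_i$.

For $\eta>0$, introduce the penalty function

$$f_\eta(P,x)=c^Tx+\langle C,P\rangle+\frac\eta2\|S(P,x)_-\|_F^2.$$

It is convex. Its gradient in $P$ is $C-\eta\mathcal F^*(S(P,x)_-)$, which has Lipschitz constant $\eta\Lambda^2$.

A *cycle* is a fresh run of $\lceil6\Lambda\sqrt{\Gamma\eta}\rceil$ steps of the accelerated projected gradient method of Beck and Teboulle (2009). It is applied to $f_\eta(\cdot,x)$ on $\mathcal B$, with step length $1/(\eta\Lambda^2)$, starting from the current $P$. A step needs $N+1$ eigenvalue decompositions and $O(N)$ matrix products, and so costs $O(N(n+m)^3)$ operations.

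Algorithm 1 treats the case $n_x=0$. If $M_0=0$, then $P=0$ is optimal, and this case is excluded.

**Algorithm 1** Restarted penalty method

1. $P\leftarrow0$ and $\eta\leftarrow\zeta/\|M_0\|_F$
2. **while** $\eta<3\zeta^2/\epsilon$ **do**
3. $\quad\eta\leftarrow4\eta$
4. $\quad$Update $P$ by three consecutive cycles
5. **end while**

For $n_x\ge1$, the value $\eta=3\zeta^2/\epsilon$ is fixed. The ellipsoid method is applied to $x$, and cycles are used to minimize over $P$. The details are in Section A.3.

Restarting under quadratic growth is standard, see Necoara et al. (2019). A cutting plane method in $x$ was used for KYP problems by Wallin et al. (2008). What is new is that $f_\eta$ has quadratic growth on all of $\mathcal B$, with a constant independent of $\eta$ and $x$.

**Theorem 4.1:** *Under Assumptions 1 and 2 and the bounds above, the method returns $(P,x)$ with*

$$|c^Tx+\langle C,P\rangle-v^\star|\le\epsilon,\qquad\|S(P,x)_-\|_F\le\epsilon/\zeta. \tag{6}$$

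*(i) If $n_x=0$, the number of steps is at most*

$$125\,\Lambda\zeta\sqrt{\Gamma/\epsilon}+3J,\qquad J=\max\{0,\lceil\log_4(3\zeta\|M_0\|_F/\epsilon)\rceil\},$$

*and in addition $\|P-P^\star\|_F^2\le4\Gamma\epsilon$.*

*(ii) If $n_x\ge1$, the number of steps is $\tilde O\big(n_x^2(1+\Lambda\zeta\sqrt{\Gamma/\epsilon})\big)$. The notation hides two logarithmic factors in $1/\epsilon$, the dimensions, the norms of the data and the bounds.*

*Proof* See Appendix A. $\square$

The general first-order bound for (6) with $n_x=0$ is $O(\Lambda\zeta\|P^\star\|_F/\epsilon)$. The leading term in (i) is smaller by a factor of order $\|P^\star\|_F/\sqrt{\Gamma\epsilon}$.

As an illustration, suppose that $N$, $m$, $\Lambda$, $\Gamma$, $\|P^\star\|$ and $\|Z^\star\|$ stay bounded as $n$ grows. The optimal value is then $O(n)$. Accuracy $\epsilon=n\delta$ costs $O(n^3\delta^{-1/2})$ operations instead of $O(n^3\delta^{-1})$, with $O(n^2)$ memory.

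If a point with slack $\succeq\sigma I$, $\sigma>0$, is available, the output can be made exactly feasible. It suffices to give that point the weight $\epsilon/(\epsilon+\zeta\sigma)$ in a convex combination.

## 5 Iterative Solver

Now consider an interior-point iterate with $S,Z\succ0$ and duality measure $\nu=\langle Z,S\rangle/(N(n+m))$. It need not be feasible. It is only required that

$$0<a\nu\le\lambda_j(ZS)\le b\nu\ \text{ for all }j,\qquad\|\mathcal F^*(Z)-C\|\le d/2. \tag{7}$$

Every iterate in the neighborhood used by Harju Johansson and Hansson (2010) satisfies (7) once $\nu$ is small enough. The numbers $a$ and $b$ are then the two centrality parameters of that neighborhood.

Let $W\succ0$ be the Nesterov-Todd scaling matrix, defined by $WZW=S$. The augmented equations for the search direction are

$$W\Delta ZW+\mathcal A(\Delta P,\Delta x)=D_1,\qquad\mathcal A^*(\Delta Z)=D_2. \tag{8}$$

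Elimination of $\Delta Z$ gives the normal equations, whose operator is

$$\mathcal N(P,x)=\mathcal A^*\big(W^{-1}\mathcal A(P,x)W^{-1}\big).$$

It can be applied in $O(N(n+m)^3+Nn_x(n+m)^2)$ operations.

**Theorem 5.1:** *Let Assumptions 1 and 2 and (7) hold, and let $\mathcal A$ be injective with singular values in $[\sigma_0,\sigma_1]$, $\sigma_0>0$. Define*

$$\ell_0=\frac{a\nu\sigma_0^2}{\|S\|^2},\qquad\ell_1=\frac{\sigma_1^2\|Z\|^2}{a\nu},\qquad\mu=\frac{\alpha d}{q\|S\|}\sqrt{\frac ab}.$$

*All eigenvalues of $\mathcal N$ lie in $[\ell_0,\ell_1]$, and at most $n_x$ of them are smaller than $\mu$. The conjugate gradient method reduces the error in the energy norm by a factor $\delta\in(0,1)$ within*

$$n_x+\left\lceil\frac{\sqrt\kappa}2\Big(\log\frac2\delta+n_x\log\frac{\ell_1}{\ell_0}\Big)\right\rceil\ \text{ iterations, where }\ \kappa=\frac{\ell_1}\mu=\frac{\sqrt b}{a^{3/2}}\,\frac{q\sigma_1^2\|S\|\|Z\|^2}{\alpha d\,\nu}.$$

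*Proof* Let $V=W^{-1}$. Then $(S^{1/2}VS^{1/2})^2=S^{1/2}ZS^{1/2}$ and $(Z^{1/2}WZ^{1/2})^2=Z^{1/2}SZ^{1/2}$. Hence (7) gives

$$V\succeq\frac{\sqrt{a\nu}}{\|S\|}I,\qquad\frac Z{\sqrt{b\nu}}\preceq V\preceq\frac Z{\sqrt{a\nu}}.$$

The quadratic form of $\mathcal N$ is $\operatorname{Tr}(VYVY)$ with $Y=\mathcal A(P,x)$. This expression is monotone in each of the two positive semidefinite factors $V$, which gives the bounds $\ell_0$ and $\ell_1$.

On the subspace $x=0$, use a different lower bound for each factor. Corollary 3.2 with $d'=d/2$ yields

$$\operatorname{Tr}(VYVY)\ge\frac{\sqrt{a/b}}{\|S\|}\operatorname{Tr}\big(Z\mathcal F(P)^2\big)\ge\mu\|P\|_F^2.$$

The subspace has codimension $n_x$. By the Courant-Fischer theorem, at most $n_x$ eigenvalues lie below $\mu$.

The rest is the argument of Axelsson and Lindskog (1986). The relative error is at most the maximum over the spectrum of $|p|$, for any polynomial $p$ of admissible degree with $p(0)=1$. Take the degree $k$ Chebyshev polynomial for $[\mu,\ell_1]$, normalized at zero. Multiply it by $1-t/\lambda$ for each eigenvalue $\lambda<\mu$. The product vanishes at these eigenvalues and is at most $2(\ell_1/\ell_0)^{n_x}e^{-2k/\sqrt\kappa}$ in modulus on $[\mu,\ell_1]$. $\square$

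For bounded iterates and fixed $a,b$, the general estimate $\ell_1/\ell_0$ is of order $\nu^{-2}$, while $\kappa$ is of order $\nu^{-1}$. The distance between the vertices does not appear in the bound, and neither does the number of active constraints.

## 6 Preconditioning

Let $\mathcal K$ be the operator in (8). When all vertices have the same $A_i$ and $B_i$ and $n_x=0$, the preconditioners of Harju Johansson and Hansson (2010) take the following form.

- $\mathcal P_{\rm I}$ replaces each $W_i$ by $w_iI$ for some $w_i>0$. It is a constraint preconditioner in the sense of Keller et al. (2000).
- $\mathcal P_{\rm II}$ keeps all $W_i$, but deletes $\mathcal F_i$ and $\mathcal F_i^*$ for every vertex except one.

After $k$ iterations, a Krylov method has multiplied the initial error by a polynomial $p$ of degree at most $k$ in the preconditioned operator, with $p(0)=1$. The next result limits what any such polynomial can achieve. The spectral radius is denoted $\operatorname{sr}$.

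**Theorem 6.1:** *Let $0<\nu\le1/16$ and $k\ge1$. There is a problem with $N=2$, $m=n_x=0$, $n=4k+5$, $A_1=A_2=-I/2$, $C=-I$ and $\|M_0\|\le1$ with the following property. At its central point with duality measure $\nu$ it holds that $\|S\|,\|Z\|\le1$, and every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies*

$$\operatorname{sr}p(\mathcal N)\ge e^{-6k\sqrt\nu},\qquad\operatorname{sr}p(\mathcal P_{\rm I}^{-1}\mathcal K)\ge e^{-9k\nu},\qquad\operatorname{sr}p(\mathcal P_{\rm II}^{-1}\mathcal K)\ge\tfrac12e^{-6k\nu}.$$

*This holds for all weights $w_i$ and for either choice of the retained vertex.*

*Proof* First a standard estimate is recalled. Let $0<4u\le w$, and let $t_0,\dots,t_k$ be the extreme points of the Chebyshev polynomial $T_k$, mapped to $[u,w]$. They will be called the nodes of the interval. The Lagrange basis polynomials for the nodes have alternating signs at zero, so their moduli there add up to $T_k(\frac{w+u}{w-u})$. With $y=\sqrt{u/w}\le1/2$, it follows that

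$$\max_j|p(t_j)|\ge\frac1{T_k(\frac{w+u}{w-u})}\ge\Big(\frac{1-y}{1+y}\Big)^k\ge e^{-3ky}. \tag{9}$$

For numbers $v_1,\dots,v_n\in[\nu,1-\nu]$ to be chosen, let

$$Z_1=\operatorname{diag}(v_j),\qquad Z_2=I-Z_1,\qquad M_{i,0}=\nu Z_i^{-1}.$$

Then $P=0$ and $S_i=M_{i,0}$ give the central point, the norm bounds hold, and $W_i=\sqrt\nu Z_i^{-1}$. Set $v_1=1-\nu$. The remaining $v_j$ are chosen in four groups of $k+1$.

*Normal equations.* Here $\mathcal N(P)=(Z_1PZ_1+Z_2PZ_2)/\nu$. The matrix $e_1e_j^T+e_je_1^T$ is an eigenvector with eigenvalue $1+(1-2\nu)v_j/\nu$. For $v_j\in[\nu,1/2]$ these values cover $[2,1/(2\nu)]$. Use the first group to obtain the nodes of this interval. Then (9) applies with $y=2\sqrt\nu$.

*Preconditioner I.* The $(j,j)$ entries of $(\Delta Z_1,\Delta Z_2,\Delta P)$ form an invariant subspace. With $h_1=\nu/v_j^2$ and $h_2=\nu/(1-v_j)^2$, the restrictions of $\mathcal K$, $\mathcal P_{\rm I}$ and $\mathcal P_{\rm II}$ with the first vertex retained are

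$$\begin{pmatrix}h_1&0&-1\\0&h_2&-1\\-1&-1&0\end{pmatrix},\qquad\begin{pmatrix}w_1^2&0&-1\\0&w_2^2&-1\\-1&-1&0\end{pmatrix},\qquad\begin{pmatrix}h_1&0&-1\\0&h_2&0\\-1&0&0\end{pmatrix}.$$

On this subspace,

$$\det(\mathcal K-\lambda\mathcal P_{\rm I})=-(1-\lambda)^2\big(h_1+h_2-\lambda(w_1^2+w_2^2)\big).$$

One eigenvalue is therefore a fixed positive multiple of $v_j^{-2}+(1-v_j)^{-2}$. This expression covers $[8,\nu^{-2}]$. Use the second group to obtain the nodes. Since (9) is invariant under scaling, it applies with $y=\sqrt8\,\nu$.

*Preconditioner II.* Now

$$\det(\mathcal K-\lambda\mathcal P_{\rm II})=-(1-\lambda)\big(h_1+(1-\lambda)^2h_2\big).$$

Thus $1\pm\mathrm it$ are eigenvalues, where $t=(1-v_j)/v_j$. For $v_j\in[\nu,1/2]$ we have $t\ge1$, and $1+t^2$ covers $[2,1/(2\nu^2)]$. Choose the third group so that $1+t^2$ runs through the nodes of this interval.

Write $p(1+z)=p_e(z^2)+zp_o(z^2)$ and define $\tilde p(u)=p_e(1-u)-p_o(1-u)$. Then $\tilde p$ has degree at most $k$, and $\tilde p(0)=p(0)=1$. Since $t\ge1$, both $|p_e(-t^2)|$ and $|p_o(-t^2)|$ are at most $\max_\pm|p(1\pm\mathrm it)|$. Hence

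$$|\tilde p(1+t^2)|\le2\max_\pm|p(1\pm\mathrm it)|.$$

Apply (9) to $\tilde p$ with $y=2\nu$. For the fourth group, take the values $1-v_j$ with $v_j$ in the third group. This covers the case where the second vertex is retained. $\square$

On this example $\alpha=1/2$, $q=d=a=b=1$ and $\sigma_1^2=2$, so Theorem 5.1 gives $\kappa\le4/\nu$. Its order $\nu^{-1/2}$ is therefore sharp. With either preconditioner, a polynomial that reduces all errors by a factor of ten must have degree $\Omega(1/\nu)$.

This is a worst-case statement, and the dimension of the example grows with $k$. It does not contradict the good performance that was observed on most random examples.

## 7 Conclusions

For polytopic KYP problems with quadratically stabilizable vertices and a negative definite cost matrix, nondegeneracy and quadratic growth in $P$ have been shown to hold automatically. Given bounds on a solution, the problem can be solved at the rate $\epsilon^{-1/2}$, up to logarithms and a factor $n_x^2$ when scalar variables are present. For bounded iterates, the normal equations have a better worst-case guarantee than the augmented equations with either of the two preconditioners studied.

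The results do not cover singular $C$, and hence not pure feasibility problems or gain minimization with $C=0$. The constants involve the decay rate and the size of the solution or iterate, which may depend on $n$ in a given family of problems. Rounding errors and practical performance have not been investigated.

## Appendix A: Convergence Proof

### A.1 Preliminary results

The first lemma extends the proof of Corollary 3.3 to infeasible points.

**Lemma A.1:** *Fix $x\in\mathcal X$ and $\eta>0$. For $P,P'\in\mathcal B$, let $\Delta=P-P'$, $\tau=\alpha/(9qs)$ and $\hat P=\frac12(P+P')+\tau\Delta Q\Delta$. Then $\hat P\in\mathcal B$ and*

$$f_\eta(\hat P,x)\le\tfrac12f_\eta(P,x)+\tfrac12f_\eta(P',x)-\frac{\|\Delta\|_F^2}{9\Gamma}. \tag{A1}$$

*Proof* Clearly $\hat P\succeq-\rho I$. Apply (3) to $\rho I-P$ and $\rho I-P'$, which lie between $0$ and $2\rho I$. Since $\alpha\rho\le s$,

$$\tau\Delta Q\Delta\preceq\tau q\Delta^2\preceq\frac{4\alpha\rho}{9s}(2\rho I-P-P')\preceq\tfrac12(2\rho I-P-P').$$

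Hence $\hat P\preceq\rho I$.

Split $S=S(P,x)=T-U$ and $S'=S(P',x)=T'-U'$ into positive and negative parts. All four parts lie between $0$ and $sI$. Let $\bar U=\frac12(U+U')$ and $D=U-U'$. Theorem 3.1 and $(S-S')^2\preceq2(T-T')^2+2D^2$ give

$$S(\hat P,x)\succeq\frac{S+S'}2-\frac{(S-S')^2}{18s}\succeq\Big[\frac{T+T'}2-\frac{(T-T')^2}{9s}\Big]-\Big[\bar U+\frac{D^2}{9s}\Big].$$

The first bracket is positive semidefinite by (3). The norm $\|X_-\|_F$ is the distance from $X$ to the positive semidefinite cone. Using $\|\bar U\|\le s$ and $\|D\|\le s$, it follows that

$$\begin{aligned}\|S(\hat P,x)_-\|_F^2&\le\Big\|\bar U+\frac{D^2}{9s}\Big\|_F^2\le\|\bar U\|_F^2+\Big(\frac29+\frac1{81}\Big)\|D\|_F^2\\&\le\|\bar U\|_F^2+\tfrac14\|D\|_F^2=\tfrac12\|U\|_F^2+\tfrac12\|U'\|_F^2.\end{aligned}$$

For the linear term, $\tau\langle C,\Delta Q\Delta\rangle\le-\tau d\|\Delta\|_F^2$, and $\tau d=1/(9\Gamma)$. $\square$

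For $x\in\mathcal X$, define $\varphi_\eta(x)=\min_{P\in\mathcal B}f_\eta(P,x)$, and let $P_x$ be a minimizer.

**Lemma A.2:** *For $P\in\mathcal B$,*

$$\|P-P_x\|_F^2\le\tfrac92\Gamma\big(f_\eta(P,x)-\varphi_\eta(x)\big). \tag{A2}$$

*Each cycle reduces $f_\eta(P,x)-\varphi_\eta(x)$ by at least a factor of four.*

*Proof* Take $P'=P_x$ in (A1) and use $f_\eta(\hat P,x)\ge\varphi_\eta(x)$. This gives (A2).

Consider a convex function with an $L$-Lipschitz gradient, minimized over a closed convex set. By Theorem 4.4 in Beck and Teboulle (2009), $k$ accelerated steps leave an error of at most $2LR^2/(k+1)^2$, where $R$ is the initial distance to a minimizer. Insert $L=\eta\Lambda^2$ and (A2). The error is then multiplied by at most $9\eta\Lambda^2\Gamma/(k+1)^2\le1/4$. $\square$

A point in $\mathcal B\times\mathcal X$ is called *$\eta$-accurate* if $f_\eta(P,x)\le v^\star+3\zeta^2/(2\eta)$.

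**Lemma A.3:** *It holds that $f_\eta\ge v^\star-\zeta^2/(2\eta)$ everywhere, and $f_\eta(P^\star,x^\star)=v^\star$. An $\eta$-accurate point has $\|S(P,x)_-\|_F\le3\zeta/\eta$. It satisfies (6) if $\eta\ge3\zeta^2/\epsilon$.*

*Proof* The equality follows from feasibility of $(P^\star,x^\star)$. Let $u=\|S(P,x)_-\|_F$. Dual feasibility of $Z^\star$ gives

$$c^Tx+\langle C,P\rangle=v^\star+\langle Z^\star,S(P,x)\rangle\ge v^\star-\zeta u.$$

Thus $f_\eta\ge v^\star-\zeta u+\eta u^2/2\ge v^\star-\zeta^2/(2\eta)$.

At an $\eta$-accurate point, $y=\eta u/\zeta$ satisfies $y^2-2y\le3$, so $y\le3$. The cost then lies between $v^\star-3\zeta^2/\eta$ and $v^\star+3\zeta^2/(2\eta)$. This implies (6) for $\eta\ge3\zeta^2/\epsilon$. $\square$

### A.2 Proof of Theorem 4.1 (i)

It is shown by induction that $P$ is $\eta$-accurate each time line 2 of Algorithm 1 is reached. Initially $f_\eta(0)\le\zeta\|M_0\|_F/2$ and $v^\star=-\langle M_0,Z^\star\rangle\ge-\zeta\|M_0\|_F$. Since $\zeta\|M_0\|_F=\zeta^2/\eta$, the claim holds.

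Let $P$ be $\eta$-accurate, and put $\eta'=4\eta$. By Lemma A.3,

$$f_{\eta'}(P)=f_\eta(P)+\tfrac32\eta\|S(P)_-\|_F^2\le v^\star+15\zeta^2/\eta=v^\star+60\zeta^2/\eta'.$$

The minimum of $f_{\eta'}$ on $\mathcal B$ lies between $v^\star-\zeta^2/(2\eta')$ and $v^\star$. The error is thus at most $61\zeta^2/\eta'$ before the three cycles, and at most $\zeta^2/\eta'$ after them. Hence the new point is $\eta'$-accurate. At termination, (6) follows from Lemma A.3.

There are $J$ passes through the loop, and each has $\eta<12\zeta^2/\epsilon$. Since $\sqrt\eta$ doubles in each pass, the number of steps is at most

$$3\cdot6\Lambda\sqrt\Gamma\cdot2\sqrt{12\zeta^2/\epsilon}+3J\le125\,\Lambda\zeta\sqrt{\Gamma/\epsilon}+3J.$$

Finally, apply (A1) to the output $P$ and $P'=P^\star$. This gives

$$v^\star-\frac{\zeta^2}{2\eta}\le v^\star+\frac{3\zeta^2}{4\eta}-\frac{\|P-P^\star\|_F^2}{9\Gamma}.$$

Since $\zeta^2/\eta\le\epsilon/3$, it follows that $\|P-P^\star\|_F^2\le\frac{15}4\Gamma\epsilon$. $\square$

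### A.3 Proof of Theorem 4.1 (ii)

Fix $\eta=3\zeta^2/\epsilon$ and let $\xi=\zeta^2/(2\eta)=\epsilon/6$. The function $\varphi=\varphi_\eta$ is convex, and $\varphi(x^\star)\le v^\star$. The oscillation of $f_\eta$ on $\mathcal B\times\mathcal X$ is less than

$$\Phi=\xi+2r\|c\|+2\rho\sqrt n\|C\|_F+\tfrac12\eta N(n+m)s^2.$$

For a given $x\in\mathcal X$, let $g(P)=c-\eta\mathcal G^*(S(P,x)_-)$ be the gradient of $f_\eta$ in $x$. Joint convexity and the optimality condition for $P_x$ show that $g(P_x)$ is a subgradient of $\varphi$ at $x$. Moreover,

$$\|g(P)-g(P_x)\|\le\eta\|\mathcal G\|\Lambda\|P-P_x\|_F,$$

where $\|\mathcal G\|$ is the operator norm. By Lemma A.2, a logarithmic number of cycles from $P=0$ gives $P$ and $g=g(P)$ with $f_\eta(P,x)\le\varphi(x)+\xi$ and $2r\|g-g(P_x)\|\le\xi$. Hence

$$\varphi(y)\ge\varphi(x)+g^T(y-x)-\xi\qquad\text{for all }y\in\mathcal X. \tag{A3}$$

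Run the ellipsoid method, or bisection if $n_x=1$, starting from the ball $\mathcal X$. At a center outside $\mathcal X$, cut with a hyperplane that separates it from $\mathcal X$. At a center $x\in\mathcal X$, compute $P$ and $g$ as above and discard the points with $g^T(y-x)>0$. If $g=0$, then (A3) with $y=x^\star$ shows that $(P,x)$ is $\eta$-accurate, and the method stops.

Each cut multiplies the volume by at most $e^{-1/(2n_x+2)}$. Let $\theta=\xi/\Phi$. After $O(n_x^2\log(2/\theta))$ cuts, the volume is smaller than that of $(1-\theta)x^\star+\theta\mathcal X$. Some point $y$ of this set has then been discarded. Since $y\in\mathcal X$, this happened at a center $x\in\mathcal X$. By (A3) and convexity, the corresponding $P$ satisfies

$$f_\eta(P,x)\le\varphi(x)+\xi\le\varphi(y)+2\xi\le\varphi(x^\star)+\theta\Phi+2\xi\le v^\star+3\xi.$$

The computed pair with the smallest value of $f_\eta$ is therefore $\eta$-accurate, and it satisfies (6) by Lemma A.3.

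Each cycle has $O(1+\Lambda\zeta\sqrt{\Gamma/\epsilon})$ steps, which gives the stated count. Each cut needs a further $O(Nn_x(n+m)^2+n_x^2)$ operations. $\square$
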